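\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\CW}{CW}
\DeclareMathOperator{\UW}{UW}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sharp Rates for One-Bit Sensing of Low-Rank and Bisparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $m$ nonadaptive one-bit measurements determine every unit-norm
$n\times n$ matrix of rank $r$ with $s$ nonzero rows and columns up to an error
of order $(rs+s\ln(en/s))/m$. This gives the exact order of the consistency
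width when $r\ge\ln(en/s)$. For every rank, the rate is optimal among schemes
that do not depend on the sparsity bases. Next, independent Gaussian
measurements are shown to miss this rate by a factor that grows logarithmically
with $m$. Finally, a polynomial-time algorithm attains the rate once
$m\ge Cs^2$, and a second one attains $rs\ln(en/s)/m$ for every $m$.
\end{abstract}

\section{Introduction}

For $1\le r\le s\le n$, let $\Sigma^r_s$ be the set of real $n\times n$ matrices
with rank at most $r$, at most $s$ nonzero rows, and at most $s$ nonzero columns.
A matrix $X\in\Sigma^r_s$ of unit Frobenius norm is observed through
\[
y_i=\sgn\ip{A_i,X},\qquad i\in[m],
\]
or $y=\sgn\cA(X)$ for short. The least possible worst-case recovery error is,
within a factor $2$, the consistency width $\CW^m$ recalled in
Section~\ref{sec:cw}. Foucart and Jacques \cite{FJ} obtained, in the nontrivial
range of parameters,
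\begin{equation}\label{eq:FJ}
c\,\frac{rs}{m}\le \CW^m\le C\,\frac{rs}{m}\ln\Big(\frac{nm}{rs}\Big),
\end{equation}
together with an implementable algorithm with error $C(rs\ln(n/s)/m)^{1/6}$.

General results improve on both upper bounds. The tessellation estimates of Oymak
and Recht \cite{OR} and of Chen and Yuan \cite[Theorem~3]{CY}, combined with the
covering numbers in \cite{FJ}, show that Gaussian measurements allow an error of
order
\begin{equation}\label{eq:known}
\frac{rs\ln(em/(rs))+s\ln(en/s)}{m},\qquad m\ge rs.
\end{equation}
This is the best earlier bound on $\CW^m$ that we know of, and it comes with no
efficient decoder. Efficient decoders with error decay $1/m$ up to logarithms
exist for sparse vectors \cite{MM} and for low-rank matrices \cite{CY}. With the
factorized measurements of \cite{FJ}, the latter leads to an error
$rs\ln(en/s)/m$ times further logarithmic factors.

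We remove the logarithm of $m$ from these bounds and prove matching lower bounds.
The relevant parameter is
\[
D:=rs+s\ln(en/s).
\]
Below, $\UW^m$ is the analogue of $\CW^m$ for \emph{universal} schemes, which
must work whatever the orthonormal bases in which $X$ is bisparse.

\begin{theorem}\label{thm:main}
Let $s\ge3$ and $m\ge1$.
\begin{enumerate}
\item[(a)] One has $\CW^m\le CD/m$. In particular,
$\CW^m\asymp\min\{1,rs/m\}$ whenever $r\ge\ln(en/s)$.
\item[(b)] For every $r$, one has $\UW^m\asymp\min\{1,D/m\}$.
\item[(c)] If $m\ge Cs^2$, there are a random map $\cA$ and a polynomial-time
algorithm which, with probability at least $0.9$, recovers all unit-norm
$X\in\Sigma_s^r$ from $\sgn\cA(X)$ with error at most $CD/m$. For arbitrary $m$,
the same holds with error $Crs\ln(en/s)/m$.
\end{enumerate}
\end{theorem}

For instance, when $s=n$, the optimal error for rank-$r$ matrices has order
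$\min\{1,rn/m\}$ and is reached in polynomial time for every $m$.
Section~\ref{sec:cw} proves (a) and (b). Section~\ref{sec:gauss} shows that
\eqref{eq:known} is sharp for Gaussian maps, so that changing the measurements is
necessary. Section~\ref{sec:alg} proves (c).

Two gaps remain. When $r\ll\ln(en/s)$, we locate the unrestricted width $\CW^m$
only within a factor $\ln(en/s)/r$. When $m<Cs^2$, our polynomial-time bound
exceeds $D/m$ by a factor of order $\min\{r,\ln(en/s)\}$.

\medskip\noindent{\bf Notation:}
We write $[m]=\{1,\dots,m\}$ and set $\sgn0=1$. The norm $\|\cdot\|$ is the
Euclidean or Frobenius norm. The letters $C,c,\dots$ denote positive absolute
constants that may vary, and $\asymp$ means equality up to such constants.
Running times count arithmetic operations and singular value decompositions.
For nonzero $Z,Z'$, we use
\begin{equation}\label{eq:norm}
\big\|Z/\|Z\|-Z'/\|Z'\|\big\|\le2\|Z-Z'\|/\|Z\|.
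\end{equation}

A linear map $\cL$ is a \emph{restricted isometry} on a set if
$\frac34\|Z\|^2\le\|\cL Z\|^2\le\frac54\|Z\|^2$ on that set. A \emph{Gaussian
sketch} of size $d$ is a linear map into $\R^d$ with independent
$\mathcal N(0,1/d)$ coefficients. With probability at least $0.99$, it is a
restricted isometry
\begin{itemize}
\item on a given $k$-dimensional space, if $d\ge Ck$;
\item on the $3s$-sparse vectors of $\R^n$, if $d\ge Cs\ln(en/s)$;
\item on $\Sigma^{3r}_{3s}$, if $d\ge CD$.
\end{itemize}
See \cite[Chapter~9]{FR} for the first two facts. For the third,
\cite[Theorem~2.3]{CP} bounds the failure probability on a fixed support by
$Ce^{-cd}$ when $d\ge Crs$, and at most $(en/s)^{6s}$ supports need to be
considered. Rank and sparsity constraints exceeding $n$ are void.

\section{Consistency width}\label{sec:cw}

For a linear map $\cA:\R^{n\times n}\to\R^m$, put
\[
\err(\cA):=\sup\{\|X-X'\|:\ X,X'\in\Sigma_s^r,\ \|X\|=\|X'\|=1,\
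\sgn\cA(X)=\sgn\cA(X')\}.
\]
Every decoder has worst-case error at least $\err(\cA)/2$, and a consistent
decoder has error at most $\err(\cA)$. The consistency width is
$\CW^m:=\inf_\cA\err(\cA)$.

For orthogonal matrices $U,V$, let $\cA_{U,V}(X):=\cA(UXV^\top)$. The universal
width $\UW^m$ is the infimum of all $\eps$ for which some random map $\cA$
satisfies $\bP(\err(\cA_{U,V})\le\eps)\ge1/2$ for each pair $(U,V)$. Clearly
$\CW^m\le\UW^m$.

\subsection{Lower estimate}

We use the lower bound of \cite[Theorem~1]{FJ} in the following form: for
$s\ge2$ and every $\cA$,
\begin{equation}\label{eq:vol}
\err(\cA)\ge c\min\{1,rs/m\}.
\end{equation}
To recall the reason, $\Sigma_s^r$ contains a subspace of dimension $k=rs$. For
$m\ge k$, its unit sphere is cut by $m$ hyperplanes into at most
$2(em/(k-1))^{k-1}$ open cells, and a cell of diameter $\eps$ has normalized
measure at most $(C\eps)^{k-1}$.

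We now account for the term $s\ln(en/s)$. Call a random map \emph{marginally
Gaussian} if, for each $i$, the direction of the first column of $A_i$ is
distributed as the direction of $(\omega_jg_j)_{j\in[n]}$. Here $g$ is standard
Gaussian, the mask $\omega\in\{0,1\}^n$ is independent of $g$ with a law that may
depend on $i$, and the direction of $0$ is $0$. The dependence among
$A_1,\dots,A_m$ is arbitrary. This class contains the Gaussian and factorized
Gaussian maps of \cite{FJ}, as well as all the sensing maps constructed below.

\begin{theorem}\label{thm:lower}
If $s\ge3$ and $\cA$ is marginally Gaussian, then
$\err(\cA)\ge c\min\{1,D/m\}$ with probability at least $0.9$.
\end{theorem}

As in the work of Chen, Mazumdar and Yuan \cite{CMY} on approximately sparse
vectors, we perturb a coordinate vector in a direction that the nearby
hyperplanes barely see. We find this direction by an entropy count in place of
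their dimension count, which gains the logarithm. Comparing two points of one ray
then neutralizes the measurements that test for zeros.

\begin{proof}
By \eqref{eq:vol}, it suffices to show $\err(\cA)\ge c\eps$ for
$\eps:=\min\{1/4,\,c_0s\ln(en/s)/m\}$, with $c_0$ small.

Let $k=\lfloor(s-1)/2\rfloor\ge s/4$. Draw $z$ uniformly among the vectors
supported in $\{2,\dots,n\}$ that have $k$ nonzero entries, each equal to
$\pm1/\sqrt k$. For a fixed vector $z'$ of this type,
\begin{equation}\label{eq:ball}
\bP_z(\|z-z'\|\le1)=\bP_z\big(\ip{z,z'}\ge\tfrac12\big)
\le\min\Big\{e^{-k/8},\,2^k\Big(\frac{k}{n-1}\Big)^{k/2}\Big\}
\le e^{-cs\ln(en/s)}.
\end{equation}
The first term in the minimum is Hoeffding's bound for the signs. The second
bounds the probability that the supports share at least $k/2$ indices.

Fix $\cA$ for now. Let $a_i$ be the first column of $A_i$, and let
$\sigma_i^2:=\E_z\ip{a_i,z}^2=\frac1{n-1}\sum_{j\ge2}a_{ij}^2$. If
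$a_{i1}\ne0$, let $Q_i$ be the number $3\eps\ip{a_i,z}/a_{i1}$ rounded to a
nearest integer, and set $t_i=\eps\sigma_i/|a_{i1}|$. If $a_{i1}=0$, set
$Q_i=t_i=0$. Rounding at most doubles absolute values, so
$\E_z|Q_i|\le\E_zQ_i^2\le36t_i^2$.

The geometric law maximizes entropy on the nonnegative integers for a given mean.
Hence an integer variable whose absolute value has mean at most $v$ has entropy
at most $\ln(1+v)+v\ln(1+1/v)+\min\{1,v\}\ln2$. It follows that
\[
H(Q_i)\le C\psi(t_i),\qquad\psi(t):=\min\{t^{3/2},t^{1/2}\}.
\]

Next we average over $\cA$. For $u\ge0$, one has
$\E\,\psi(u/|g_1|)\le\int_0^\infty\psi(u/x)\,dx=4u$. Since $t_i$ depends only on
the direction of $a_i$, we may compute its law with $a_{ij}=\omega_jg_j$. Then
$\sigma_i$ is independent of $g_1$ given $\omega$, and $\E\sigma_i\le1$. Thus
$\E\psi(t_i)\le4\eps$. By Markov's inequality, with probability at least $0.9$,
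the vector $Q=(Q_1,\dots,Q_m)$ satisfies $H(Q)\le\sum_iH(Q_i)\le Cm\eps$.

On this event, some value of $Q$ has $z$-probability at least $e^{-Cm\eps}$,
which exceeds the bound \eqref{eq:ball} when $c_0$ is small. So there are $z,z'$
with the same $Q$ such that $h:=z-z'$ has $1<\|h\|\le2$. In particular,
\[
3\eps|\ip{a_i,h}|\le|a_{i1}|\qquad\text{whenever }a_{i1}\ne0.
\]
Consider $X_\lambda:=(e_1+\lambda\eps h)e_1^\top\in\Sigma^1_s$ for
$\lambda=1,2$. The sign of $\ip{A_i,X_\lambda}$ is that of $a_{i1}$ if
$a_{i1}\neq0$, and that of $\ip{a_i,h}$ otherwise. It is therefore the same for
both values of $\lambda$. The angle between $X_1$ and $X_2$ is
$\arctan(2\eps\|h\|)-\arctan(\eps\|h\|)\ge\eps/2$, and normalizing them finishes
the proof.
\end{proof}

To obtain the lower bound in Theorem~\ref{thm:main}(b), let $\cA$ and $\eps$ be
as in the definition of $\UW^m$, and let $U$ be an independent Haar orthogonal
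matrix. By Fubini's theorem, $\err(\cA_{U,I})\le\eps$ with probability at least
$1/2$. Given $\cA$, the first column of $U^\top A_i$ is zero or uniformly
oriented, so $\cA_{U,I}$ is marginally Gaussian. Theorem~\ref{thm:lower} then
forces $\eps\ge c\min\{1,D/m\}$.

\subsection{Upper estimate}

We first treat the whole sphere of $\R^d$. We take $O(d)$ random maps onto the
plane and cut each plane by equally spaced lines. The resulting bits record
quantized phases of complex measurements, as studied by Boufounos \cite{Bou}. Our
decoder rests on the linearization of phase constraints due to Jacques and
Feuillen \cite{JF}, for which uniform stability results appear in \cite{CN,CNS}.
We give a direct proof of what is needed. It starts from a version of the
rank-one measurement bounds of Cai and Zhang \cite{CZ}.

\begin{lemma}\label{lem:det}
Let $d\ge2$ and $M=C_0d$, with $C_0$ a large integer constant. Let
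$G_1,\dots,G_M\in\R^{2\times d}$ be independent standard Gaussian matrices. With
probability at least $0.98$, all unit vectors $z,w\in\R^d$ satisfy
\begin{align}
M\le\sum_i\|G_iz\|^2&\le3M,\label{eq:frame}\\
\sum_i|\det[G_iz,G_iw]|&\ge\tfrac12M\sin\angle(z,w).\label{eq:det}
\end{align}
\end{lemma}

\begin{proof}
Stacking the $G_i$ and dividing by $\sqrt{2M}$ gives a Gaussian sketch, so
\eqref{eq:frame} holds with probability at least $0.99$.

As the determinant is bilinear and alternating, it is enough to prove
\eqref{eq:det} for orthonormal pairs. For a fixed pair, the summands are
independent, and each is a product of independent chi variables with one and two
degrees of freedom. They are subexponential with mean $1$. By Bernstein's
inequality, their sum is at least $3M/4$ with probability at least $1-e^{-cM}$.

The orthonormal pairs have a $1/12$-net of size $C^d$ for the distance
$\|z-z'\|+\|w-w'\|$. For large $C_0$, the bound $3M/4$ holds on the whole net with
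probability at least $0.99$. By \eqref{eq:frame} and Cauchy--Schwarz, the sum is
$3M$-Lipschitz for this distance, which gives \eqref{eq:det}.
\end{proof}

\begin{theorem}\label{thm:sphere}
For $d\ge2$ and $m\ge1$, there are a random matrix $P\in\R^{m\times d}$ and a
polynomial-time decoder with the following property. With probability at least
$0.98$, for every unit vector $z\in\R^d$, the decoder maps $\sgn(Pz)$ to a vector
$\hat z$ with $\|z-\hat z\|\le Cd/m$.
\end{theorem}

\begin{proof}
Take $G_1,\dots,G_M$ as in Lemma~\ref{lem:det} and let $L=\lfloor m/M\rfloor$. We
may assume $L\ge325$, since otherwise any unit vector $\hat z$ will do. Put
$u_l=(\cos(\pi l/L),\sin(\pi l/L))^\top$, and let $P$ have the rows
\[
u_l^\top G_i,\qquad i\in[M],\ l\in[L],
\]
completed by zero rows.

The lines $u_l^\perp$ divide the plane into $2L$ sectors of angle $\pi/L$. The
$L$ bits with index $i$ identify a closed sector containing $G_iz$. Let $v_i$ be
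its unit bisector and $v_i'$ a unit vector orthogonal to $v_i$. Then
\begin{equation}\label{eq:sector}
|\ip{v_i',G_iz}|\le\frac{\pi}{2L}\|G_iz\|,\qquad
\ip{v_i,G_iz}\ge\frac12\|G_iz\|.
\end{equation}
The decoder forms the matrix $N$ with rows $v_i'^\top G_i$ and computes a unit
vector $w$ minimizing $\|Nw\|$. By \eqref{eq:frame} and \eqref{eq:sector},
$\|Nw\|\le\|Nz\|\le\pi\sqrt{3M}/(2L)$. Expand the $i$th determinant in the basis
$(v_i,v_i')$ and apply Cauchy--Schwarz to get
\[
\tfrac12M\sin\angle(z,w)\le\sum_i|\det[G_iz,G_iw]|
\le\sqrt{3M}\,(\|Nz\|+\|Nw\|)\le\frac{3\pi M}{L}.
\]
Hence one of the vectors $\pm w$ lies within $6\sqrt2\,\pi/L\le27/L$ of $z$.

To decide which one, the decoder evaluates the odd function
$f(x)=\sum_i\|G_ix\|\ip{v_i,G_ix}$. By \eqref{eq:frame} and \eqref{eq:sector},
$f(z)\ge M/2$ and $f$ is $6M$-Lipschitz on the sphere. As $6\cdot27/L<1/2$, the
correct choice is the one at which $f$ is positive. Its error is at most
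$27/L\le54C_0d/m$.
\end{proof}

Now let $\cL$ be a Gaussian sketch on $\R^{n\times n}$ of size
$d=\lceil CD\rceil$, independent of $P$, and set $\cA=P\cL$. With probability at
least $0.97$, $\cL$ is a restricted isometry on $\Sigma^{3r}_{3s}$ and the
conclusion of Theorem~\ref{thm:sphere} holds. Let $X,X'\in\Sigma_s^r$ have unit
norm and the same bits. Put $Z=X/\|\cL X\|$ and $Z'=X'/\|\cL X'\|$. The unit
vectors $\cL Z$ and $\cL Z'$ are decoded identically, so
$\|\cL(Z-Z')\|\le Cd/m$, and therefore $\|Z-Z'\|\le Cd/m$. By \eqref{eq:norm},
\[
\err(\cA)\le CD/m.
\]
Since $\cA_{U,V}$ has the same law as $\cA$, we obtain $\CW^m\le\UW^m\le CD/m$.
With the lower estimates above, this proves Theorem~\ref{thm:main}(a) and (b).

\section{Gaussian sensing is suboptimal}\label{sec:gauss}

The rows of $P$ are strongly dependent. With independent Gaussian measurements,
some cells are larger by a logarithmic factor, as a second moment computation
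shows.

\begin{theorem}\label{thm:gauss}
Let $s\ge3$ and $m\ge rs$, and let $A_1,\dots,A_m$ be independent standard
Gaussian matrices. With probability at least $1/2$,
\[
\err(\cA)\ge c\min\Big\{1,\frac{rs\ln(em/(rs))+s\ln(en/s)}{m}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $d=rs-1\ge2$ and $\eps=c_0(d/m)\ln(m/d)$, with $c_0$ chosen below. By
Theorem~\ref{thm:lower}, it suffices to prove that $\err(\cA)\ge\eps$ with
probability at least $0.8$ when $m/d$ exceeds a large constant. In particular, we
may assume $\eps\le(d/m)^{1/2}\le1/4$.

On a subspace of dimension $d+1$ contained in $\Sigma_s^r$, the measurements are
given by independent standard Gaussian vectors $(g_i,\xi_i)\in\R^d\times\R$. Let
$\mu$ be the normalized measure of the set of unit vectors $x\in\R^d$ such that
$|\ip{g_i,x}|>\eps|\xi_i|$ for all $i$. For such an $x$, the points
$(x,\pm\eps)/\sqrt{1+\eps^2}$ have the same bits and are at least $\eps$ apart.
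So we must show that $\mu>0$.

For a standard normal $g$, let $p_i=\bP_g(|g|>\eps|\xi_i|)$ and
$b_i=(1-p_i)/p_i$. Since $b_i\le C\eps|\xi_i|e^{\eps^2\xi_i^2}$, Markov's
inequality shows that, with probability at least $0.9$,
\[
\sum_ib_i\le C_1m\eps,\qquad\sum_ib_i^2\le C_1m\eps^2.
\]
Condition on such $\xi_1,\dots,\xi_m$, so that $\E\mu=\prod_ip_i$.

Let $p_i(t)$ be the probability that two standard normal variables with
correlation $t$ both exceed $\eps|\xi_i|$ in absolute value. By conditioning on
the first, the probability that neither does is at most
$(1-p_i)^2/\sqrt{1-t^2}$. Inclusion--exclusion and the trivial bound
$p_i(t)\le p_i$ give
\[
p_i(t)/p_i^2\le1+\min\big\{b_i,\ b_i^2t^2/\sqrt{1-t^2}\big\}.
\]
Now let $t$ be the inner product of two independent uniform unit vectors of
$\R^d$. Splitting according to whether $1-t^2\ge\eps$, we get
\[
\frac{\E\mu^2}{(\E\mu)^2}=\E_t\prod_i\frac{p_i(t)}{p_i^2}
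\le\E_t\,e^{C_1m\eps^{3/2}t^2}+e^{C_1m\eps}\,\bP(1-t^2<\eps).
\]
The even moments of $\sqrt d\,t$ are at most those of $g$. So the first term is
at most $(1-2C_1m\eps^{3/2}/d)^{-1/2}$, which tends to $1$ as $m/d\to\infty$.

The variable $1-t^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which
stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Thus
$\bP(1-t^2<\eps)\le\eps^{(d-1)/2}\le(d/m)^{d/8}$. With $c_0=1/(16C_1)$, the
second term is at most $(d/m)^{d/16}$. For large $m/d$, we conclude that
$\bP(\mu>0)\ge(\E\mu)^2/\E\mu^2\ge0.9$ conditionally on the $\xi_i$.
\end{proof}

\section{Implementable algorithms}\label{sec:alg}

Theorem~\ref{thm:sphere} turns the bits $\sgn(P\cL X)$ into linear measurements
with noise of size $Cd/m$. We invert them by iterative hard thresholding, whose
analysis we recall from Blumensath \cite{Blu}.

\begin{lemma}\label{lem:iht}
Let $\cC$ be a closed set invariant under multiplication by real scalars, with a
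nearest-point map $\Pi$. Let $\cL$ be a restricted isometry on $\cC+\cC+\cC$. If
$Z\in\cC$ and $b=\cL Z+e$, then the iterates $Z_0=0$,
$Z_{t+1}=\Pi(Z_t+\cL^*(b-\cL Z_t))$ satisfy
$\|Z_t-Z\|\le2^{-t}\|Z\|+5\|e\|$.
\end{lemma}

\begin{proof}
Put $R_t=Z_t-Z$. Comparing the nearest point $Z_{t+1}$ with the competitor $Z$
gives
\[
\|R_{t+1}\|^2\le2\ip{R_{t+1},(I-\cL^*\cL)R_t}+2\ip{\cL R_{t+1},e}.
\]
The span of $Z,Z_t,Z_{t+1}$ lies in $\cC+\cC+\cC$, so the symmetric form
$I-\cL^*\cL$ has norm at most $1/4$ on it. Hence
$\|R_{t+1}\|\le\frac12\|R_t\|+\sqrt5\|e\|$, and the claim follows by induction.
\end{proof}

Projection onto low-rank bisparse matrices is NP-hard in general \cite{FGJR}, so
we cannot take $\cC=\Sigma_s^r$. We avoid this in two ways.

\subsection{Locating the support}

Finding the support, or a superset of it, before estimating the entries is a
known strategy for sparse vectors \cite{GNJN,ABK,FGM}. Here a nonzero row can
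annihilate many tests, and different rows can cancel one another. We handle both
effects with a unique-neighbor argument, in the spirit of expander codes
\cite{SS}.

\begin{proposition}\label{prop:supp}
There are $C(s^2+s\ln(en/s))$ random one-bit measurements and a polynomial-time
algorithm with the following property. With probability at least $0.99$, for
every $X\in\Sigma_s^s$, the algorithm returns sets $\hat S,\hat T$ of size at
most $2s$ such that $X$ is supported on $\hat S\times\hat T$.
\end{proposition}

\begin{proof}
We construct $\hat S$. The same procedure applied to $X^\top$ gives $\hat T$.

By \cite[Theorem~13.6]{FR}, a random bipartite graph with left vertex set $[n]$,
left degree $\Delta_0\asymp\ln(en/s)$, and at most $Cs\Delta_0$ right vertices
has the following property with probability at least $0.99$: every
$J\subseteq[n]$ with $|J|\le2s$ has at least $\frac89\Delta_0|J|$ neighbors.
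Replace each right vertex by $\lceil2s/\Delta_0\rceil$ copies. The new graph has
left degree $\Delta\in[2s,2s+\Delta_0]$ and at most $Cs\Delta$ right vertices,
and its neighborhoods satisfy
\begin{equation}\label{eq:exp}
|\Gamma(J)|\ge\tfrac89\Delta|J|\qquad\text{for }|J|\le2s.
\end{equation}

Attach an independent standard Gaussian vector $w_{ij}\in\R^n$ to each edge
joining a right vertex $i$ to a left vertex $j$. Almost surely, any $s$ of these
vectors are linearly independent on any $s$ coordinates. With $X_j$ the $j$th row
of $X$, set
\[
\tau_i=\sum_{j:\,i\in\Gamma(j)}\ip{w_{ij},X_j}.
\]
We measure $\sgn\tau_i$ and $\sgn(-\tau_i)$, which reveals
$F:=\{i:\tau_i\ne0\}$. Starting from $\hat S=\emptyset$, the algorithm adds an
index $j\notin\hat S$ to $\hat S$ for as long as there is one with
\[
|\Gamma(j)\cap(F\cup\Gamma(\hat S))|\ge\Delta/4.
\]

We first bound $|\hat S|$. Let $S$ be a set of size $s$ containing the indices of
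all nonzero rows, so that $F\subseteq\Gamma(S)$. Suppose that at least $s$
indices outside $S$ are added, and let $J$ consist of the first $s$ of them. Each
contributes at most $3\Delta/4$ neighbors beyond those of $S$ and of the earlier
ones. Then $|\Gamma(S\cup J)|\le\frac74\Delta s<\frac{16}9\Delta s$,
contradicting \eqref{eq:exp}. Hence $|\hat S|\le2s$.

Now suppose that the set $R$ of nonzero rows outside the final $\hat S$ is
nonempty. By \eqref{eq:exp}, at least
$2|\Gamma(R)|-\Delta|R|\ge\frac79\Delta|R|$ right vertices have exactly one
neighbor in $R$. So some $j\in R$ has at least $7\Delta/9$ neighbors shared with
no other element of $R$. As the algorithm has stopped, fewer than $\Delta/4$ of
them lie in $F\cup\Gamma(\hat S)$. More than $\Delta/2\ge s$ remain, and for each
of these $0=\tau_i=\ip{w_{ij},X_j}$. Since $X_j$ is $s$-sparse, this forces
$X_j=0$, a contradiction.
\end{proof}

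\begin{proof}[Proof of Theorem~\ref{thm:main}(c) for $m\ge Cs^2$]
We may also assume $m\ge Cs\ln(en/s)$, as the error bound is trivial otherwise.
Then Proposition~\ref{prop:supp} uses at most $m/2$ measurements. Spend the
others on the map $P\cL$ of Section~\ref{sec:cw}. All measurements are chosen in
advance, and the required events hold together with probability at least $0.96$.

Given a unit-norm $X\in\Sigma_s^r$, put $Z=X/\|\cL X\|$.
Theorem~\ref{thm:sphere} yields $b$ with $\|b-\cL Z\|\le CD/m$. Let $\cC$ be the
set of matrices of rank at most $r$ supported on $\hat S\times\hat T$. Then
$Z\in\cC$ and $\cC+\cC+\cC\subseteq\Sigma_{3s}^{3r}$. Projection onto $\cC$ is a
truncated singular value decomposition of the $\hat S\times\hat T$ block. After
$t=\lceil\log_2m\rceil$ steps, Lemma~\ref{lem:iht} gives $\|Z_t-Z\|\le CD/m$. We
output $Z_t/\|Z_t\|$ and conclude by \eqref{eq:norm}. If $Z_t=0$, then
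$D/m\ge c$ and any unit-norm output will do.
\end{proof}

\subsection{Factorized sensing}

For small $m$, we use a factorized sketch as in \cite{FJ,FGJR}. The idea goes
back to \cite{IVW,BR}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) for arbitrary $m$]
Let $p=\lceil Cs\ln(en/s)\rceil$ and $d=\lceil Crp\rceil$. Take independent
Gaussian sketches $B_1,B_2:\R^n\to\R^p$ and $\cL':\R^{p\times p}\to\R^d$, take
$P$ from Theorem~\ref{thm:sphere}, and define
\[
\cL X=\cL'(B_1XB_2^\top),\qquad\cA=P\cL.
\]
With probability at least $0.95$, the conclusion of Theorem~\ref{thm:sphere}
holds, $B_1$ and $B_2$ are restricted isometries on $3s$-sparse vectors, and
$\cL'$ is one on matrices of rank at most $3r$. Then $Y\mapsto B_1Y$ is a
restricted isometry on matrices with at most $3s$ nonzero rows, and
$Y\mapsto YB_2^\top$ is one on matrices with at most $3s$ nonzero columns. In
particular, $\|\cL X\|\asymp1$ for unit-norm $X\in\Sigma^r_s$.

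Put $Z=X/\|\cL X\|$. Theorem~\ref{thm:sphere} gives $\cL Z$ with error $Cd/m$. We
apply Lemma~\ref{lem:iht} three times, with $\lceil\log_2m\rceil$ steps each, and
use each output as the data for the next application. This estimates in turn
\begin{itemize}
\item $B_1ZB_2^\top$, among matrices of rank at most $r$;
\item $ZB_2^\top$, among matrices with at most $s$ nonzero rows;
\item $Z$, among matrices with at most $s$ nonzero columns.
\end{itemize}
The three projections keep the largest singular values, rows, and columns,
respectively. Each stage multiplies the error by at most $5$ and adds at most
$C/m$. After normalization as before, the error is at most
$Cd/m\le C'rs\ln(en/s)/m$.
\end{proof}

The sensing maps of both algorithms are marginally Gaussian. By
Theorem~\ref{thm:lower}, the first algorithm therefore has the optimal order of
error within that class, even when compared with decoders of unlimited running
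time. The second is optimal in the same sense whenever $r$ or $n/s$ is bounded.

\end{document}
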